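# Vanishing mutation rates stabilize purely competitive dynamics in large random games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the purely competitive dynamics of Veller and Rajpaul, with uniform mutation at rate $\mu$, for an infinite population of $n$ types. The payoffs are drawn independently from a fixed continuous distribution, and the strength of selection is fixed; random tournaments are included. We prove that, with probability tending to one as $n\to\infty$, every mutation rate $\mu\gg\sqrt{\log n/n}$ makes the population converge to a single stable fixed point from every initial state. If instead $\mu\ll 1/(n\log^2 n)$, the fixed point is linearly unstable. For lognormal payoffs, when the selection strength $\theta$ tends to zero before $n$ tends to infinity, we find the threshold for linear stability: it is asymptotic to $2\theta^2\sqrt{\pi\log n}/n$, which is $\theta^2$ times the frequency of the most abundant type.

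## I. INTRODUCTION

A basic question about an evolutionary dynamics is whether it settles down. Veller and Rajpaul [1] posed it for *purely competitive dynamics*, in which a population is paired off in each period and the offspring of each pair take the type of its winner. For three types that beat one another cyclically, they showed that the mixed fixed point is unstable. They then found numerically that a small mutation rate makes it globally attracting, and asked what this effect means for real systems.

Real systems often have many types, and there are reasons to doubt that the effect survives. Since May [2], large systems with random interactions have been expected to be harder to stabilize than small ones. Moreover, when mutants are shared among $n$ types, each type receives very few. A small group of types might therefore take over the population and cycle, or pass it to another group, almost as if there were no mutation.

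We show that the effect survives, and that the mutation rate required tends to zero. For independent payoffs with a fixed continuous law and fixed selection strength, any $\mu\gg\sqrt{\log n/n}$ gives convergence from *all* initial states, with high probability (Theorem 1). The initial state may be chosen with full knowledge of the game. A rate polynomial in $1/n$ is also necessary for stability (Theorem 2). For lognormal payoffs in the weak selection limit, we obtain the asymptotic critical rate for linear stability, including its constant (Theorem 3).

The closest earlier work is of three kinds. First, the instability of discrete-time zero-sum dynamics without mutation is classical [3,4]. In continuous time, mutation gives convergence in zero-sum games [5]. Abe *et al.* [6] extended this to a discrete-time algorithm whose step size is small relative to the mutation rate, with constants depending on the game and the initial state. We borrow their Lyapunov function, the relative entropy, but our step size stays fixed while $\mu\to0$. Second, the static equilibria of random zero-sum games are well understood: about half of the types are used [7–9]. Third, large random games and ecosystems have been studied by dynamical mean-field theory [10–12], which describes typical trajectories and does not control all of them.

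Section II sets out the model. Section III treats fixed selection strength, Sec. IV treats weak selection, and Sec. V concludes.

## II. THE MODEL

### A. Description of the model

The population state is a point $\mathbf x$ of the unit simplex $\Delta^n\subset\mathbb R^n$. Payoffs $u_{ij}$ are positive. A pair of types $i\ne j$ has offspring of type $i$ with probability $(1+a_{ij})/2$, where
$$a_{ij}=\frac{u_{ij}^\theta-u_{ji}^\theta}{u_{ij}^\theta+u_{ji}^\theta},\qquad 0<\theta\le\infty .$$
The matrix $\mathbf A=(a_{ij})$ is skew-symmetric; its rows are denoted by $\mathbf a_j$. Each offspring then mutates with probability $\mu\in(0,1-1/n)$ to a uniformly chosen other type. With $\epsilon=n\mu/(n-1)$ and $r=1-\epsilon$, the update formula is
$$x_{j,t+1}=r\,x_{jt}\,(1+\mathbf a_j\cdot\mathbf x_t)+\epsilon/n. \tag{1}$$
For $n=3$ and $\theta=1$, this is the system analyzed in [1].

We write $\|\cdot\|$ for the Euclidean or operator norm, $z^+=\max(z,0)$, and $\operatorname{av}z_j=n^{-1}\sum_jz_j$.

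### B. The fixed point and its stability

By Brouwer's theorem, (1) has a fixed point $\mathbf p$. It satisfies
$$m_j:=\frac{\epsilon}{np_j}=\epsilon-r(\mathbf{Ap})_j\in(0,1]. \tag{2}$$
It is unique: for two fixed points, skew-symmetry gives $\sum_j(m_j-m_j')(p_j-p_j')=0$, and every term with $p_j\neq p_j'$ is negative.

In the variables $y_j=x_j/p_j$, (1) becomes
$$y_{j,t+1}=y_{jt}(1-m_j+v_{jt})+m_j,\qquad \mathbf v_t=r\mathbf A(\mathbf x_t-\mathbf p). \tag{3}$$
The Jacobian at $\mathbf p$ is $\mathbf I+\mathbf B$, where $\mathbf B=-\mathbf M+r\mathbf{AP}$, $\mathbf M=\operatorname{diag}(m_j)$ and $\mathbf P=\operatorname{diag}(p_j)$. Its eigenvalue transverse to the simplex is $r<1$.

**Definition 1.** The fixed point is *linearly stable* if the spectral radius of $\mathbf I+\mathbf B$ is below one, and *linearly unstable* if it is above one. It is *globally attracting* if $\mathbf x_t\to\mathbf p$ for every $\mathbf x_0\in\Delta^n$.

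If $\mathbf{Bz}=\zeta\mathbf z$ with $\zeta=-\gamma+i\sigma$, then taking the real part of $\mathbf z^*\mathbf{PBz}$ gives
$$\gamma=\frac\epsilon n\,\frac{\|\mathbf z\|^2}{\mathbf z^*\mathbf{Pz}}\in\Big[\frac\epsilon n,1\Big],\qquad |1+\zeta|^2=1+\sigma^2-\gamma(2-\gamma). \tag{4}$$

### C. Random games

**Definition 2.** Let $\nu$ be a symmetric probability law on $[-1,1]$ with no atom at zero, and with variance $s^2$. A *random game with law $\nu$* is one in which the $a_{ij}$, $i<j$, are independent with law $\nu$.

Independent payoffs with a common continuous distribution give such a game for each fixed $\theta$. For $\theta=\infty$ it is a uniformly random tournament. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Some assumption on the game is necessary. Suppose three types beat one another cyclically, and beat all other types, with certainty. By (2) and symmetry, they have a common frequency $p\ge(2-1/r)/3$ at the fixed point, and $\mathbf B$ has eigenvalues $-\epsilon/(np)\pm i\sqrt3\,rp$. For any fixed $\epsilon<1/2$ and large $n$, this game is unstable. Altering three rows and columns changes $\|\mathbf A\|$ by only $O(\sqrt n)$, so the usual norm bound for a random matrix cannot by itself give stability.

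## III. THE CASE OF FIXED SELECTION STRENGTH

**Theorem 1.** *Fix $\nu$, and suppose $\mu_n\sqrt{n/\log n}\to\infty$. W.h.p., a random game with law $\nu$ has the following property: for every $\mu\ge\mu_n$, the fixed point of (1) is linearly stable and globally attracting.*

The proof rests on counting the descendants of mutants. A type cannot much more than double in one period, so a type that is common now was also common in the recent past. Among the mutants, a few are suited to exploit whichever types are common. We show that, if the population remained concentrated, their descendants would outnumber the whole population.

Selection applies a Markov kernel to $\mathbf x\otimes\mathbf x$, so the map (1) is $2r$-Lipschitz in $\|\cdot\|_1$. This proves the theorem for $\epsilon>1/2$. In Secs. III A–D we therefore assume $\mu_n\le\epsilon\le1/2$. Positive constants $c,C$ may depend on $\nu$ and on parameters held fixed, but never on $n$, $\epsilon$ or the orbit.

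### A. Properties of the payoff matrix

**Lemma 1.** *W.h.p.:*

*(a) $\|\mathbf A\|\le C_0\sqrt n$;*

*(b) $\operatorname{av}(\mathbf{Az})_j^+\ge c\|\mathbf z\|-C\|\mathbf z\|_1/\sqrt n$ for all $\mathbf z\in\mathbb R^n$;*

*(c) $2/3\le np_j\le2$ for all $j$ and all $\epsilon\in[\mu_n,1/2]$.*

*Proof.* Part (a) is standard [13].

(b) Let $\mathbf z$ be a unit vector with at most $\lceil\delta n\rceil$ nonzero entries, where $\delta\le1/3$. For $j$ outside its support, the $(\mathbf{Az})_j$ are independent and symmetric, with variance $s^2$ and fourth moment at most 3. By the Paley–Zygmund and Chernoff inequalities, $\operatorname{av}(\mathbf{Az})_j^+\ge2c$ except with probability $e^{-c'n}$, where $c,c'$ do not depend on $\delta$. For small $\delta$, a union bound over a $(c/C_0)$-net, together with (a), gives the lower bound $c$ for all such $\mathbf z$. For general $\mathbf z$, split off the $\lceil\delta n\rceil$ entries of largest modulus. The remainder has norm at most $\|\mathbf z\|_1/\sqrt{\delta n}$, and (a) bounds its contribution.

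(c) Put $\lambda=r/\epsilon=o(\sqrt{n/\log n})$. Let $\chi(w)=1/(1-w)$ on $[-1/2,1/2]$, extended continuously by constants. By (a), the map $F(\mathbf z)_j=\chi(\lambda(\mathbf{Az})_j)/n$ is a $\frac12$-contraction. Call its fixed point $\mathbf z$.

Define $\mathbf z^j$ in the same way, with row and column $j$ of $\mathbf A$ set to zero and $\lambda$ replaced by $\lfloor\lambda\rfloor$. (Set $\mathbf z^j=0$ if the reduced matrix violates (a).) Its entries lie in $[0,2/n]$, and it is independent of $\mathbf a_j$. Hoeffding's inequality gives $|\mathbf a_j\cdot\mathbf z^j|\le C\sqrt{\log n/n}$ w.h.p., for all $j$ and all $\lfloor\lambda\rfloor$. Since $\chi$ is 4-Lipschitz,
$$\|\mathbf z-\mathbf z^j\|\le2\|F(\mathbf z^j)-\mathbf z^j\|\le\frac4n+\frac8n\Big(\frac{2\lambda}{\sqrt n}+2C_0\Big)\le\frac Cn .$$
Hence $\lambda|(\mathbf{Az})_j|\le1/2$ for all $j$, so $z_j(1-\lambda(\mathbf{Az})_j)=1/n$. Summing gives $\sum_j z_j=1$, and thus $\mathbf z=\mathbf p$. ∎

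### B. Mutant lineages

For an orbit $(\mathbf x_t)$ and an interval $I$ of positive integers, define
$$\alpha(I)=\Big\|\sum_{t\in I}\mathbf x_t\Big\|,\qquad f_I(\mathbf a)=\prod_{t\in I}(1+\mathbf a\cdot\mathbf x_t),\qquad Z_I=\operatorname{av}f_I(\mathbf a_j).$$
The quantity $\alpha(I)$ measures how concentrated the population is during $I$. It is monotone and subadditive in $I$, and $\sum_{t\in I}\|\mathbf x_t\|^2\le\alpha(I)^2$. Iterating (1) and averaging over $j$ gives
$$nx_{jt}\ge\epsilon\sum_{k=0}^{t-1}r^kf_{[t-k,t)}(\mathbf a_j),\qquad 1\ge\epsilon\sum_{k=0}^{t-1}r^kZ_{[t-k,t)}. \tag{5}$$

We compare the actual types with a *test type*, whose row $\mathbf a$ has fresh independent entries with law $\nu$. Below, $\mathbb E$ and $\mathbb P$ refer to $\mathbf a$ alone, with the orbit held fixed.

For $b\in(0,1)$, let $\mathcal E_I$ be the event that $1+\mathbf a\cdot\mathbf x_t\ge b$ for all $t\in I$. All moments of $\nu$ are nonnegative, so expanding the product gives
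$$\mathbb Ef_I\ge1+s^2\sum_{t<t'\text{ in }I}\mathbf x_t\cdot\mathbf x_{t'} . \tag{6}$$
For $w\ge-1$ we have $1+w\le e^w$, and $1+w\le eb\,e^w$ whenever $1+w<b$. Hoeffding's lemma therefore gives
$$\mathbb Ef_I^2\le e^{2\alpha(I)^2},\qquad \mathbb E[f_I^2;\mathcal E_I^c]\le(eb)^2e^{2\alpha(I)^2}. \tag{7}$$

We also use Harris's inequality [14]: increasing functions of independent random variables are nonnegatively correlated. Both $f_I$ and the event $\mathcal E_I$ are increasing in $\mathbf a$.

The orbit depends on $\mathbf A$, so the comparison with the test type must hold for all sequences of states at once. We obtain it by Maurey's sampling method [15].

**Lemma 2.** *Fix $\eta,b\in(0,1/2)$. W.h.p., for every sequence of states indexed by an interval $I$, and every positive integer $R\le n^2$,*
$$Z_I\ge(1-2\eta)\,\mathbb E[\min(f_I,R);\mathcal E_I]-CR|I|^2\frac{\log n}{n}.$$

*Proof.* Let $k=|I|$ and $\ell=\lceil k/(b\eta)^2\rceil$. We may assume $1\le k\ell\le n$, since otherwise the claim is trivial for large $C$. Replace each $\mathbf x_t$, independently, by the empirical distribution of $\ell$ draws from it. Call the resulting product $\tilde f$, and write $\tilde{\mathbb E}$ for the average over the draws. Then $\tilde{\mathbb E}\tilde f=f_I$.

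Fix the list of $k\ell$ draws. For types $j$ not on the list, the variables $\xi_j=\min(\tilde f(\mathbf a_j),R)/R$ are independent, lie in $[0,1]$, and are distributed as for the test type. Markov's inequality applied to $e^{-\eta\sum\xi_j}$ shows that $\sum\xi_j$ is at least $(1-\eta)$ times its mean, less $6k\ell\log n/\eta$, except with probability $n^{-6k\ell}$. We take a union bound over the $n^{k\ell}$ lists and over $k$ and $R$. W.h.p., in all cases,
$$\operatorname{av}\tilde f(\mathbf a_j)\ge(1-\eta)\,\mathbb E\min(\tilde f,R)-CRk\ell\,\frac{\log n}n .$$

Now apply $\tilde{\mathbb E}$, which turns the left side into $Z_I$. On $\mathcal E_I$,
$$\tilde{\mathbb E}(\tilde f/f_I)^2\le(1+1/(\ell b^2))^k\le1+2\eta^2,$$
so $\tilde{\mathbb E}(1-\tilde f/f_I)^+\le\eta$. Hence $\tilde{\mathbb E}\min(\tilde f,R)\ge(1-\eta)\min(f_I,R)$ there. ∎

The next lemma shows that a concentrated population can be exploited. The bound $2/3$ on its exponent is what produces the power $n^{-1/2}$ in Theorem 1.

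**Lemma 3.** *There are absolute constants $\beta'<2/3$ and $\epsilon_0>0$ with the following property. Given $K,Q\ge2$, there are $V>1$, $Q'$ and $b$ such that, for large $n$ and $\epsilon\le\epsilon_0$, every interval $I$ of every orbit with $|I|\le(K+1)/\epsilon$ and $V\le\alpha(I)\le V+1$ satisfies*
$$\mathbb P(f_I\ge R,\ \mathcal E_I)\ge R^{-\beta'}\quad\text{for some integer }R\in[Q,Q'].$$

*Proof.* For $\beta\in(1/2,2/3]$, put $\rho=1/(1-\beta)\le3$ and
$$c_*=\beta\sum_{k=1}^4\frac{\rho-1}{2^{k+1}-2+15\epsilon_0}.$$
At $\beta=2/3$ and $\epsilon_0=0$ this equals $36/35$. We may therefore fix $\beta<\beta'<2/3$ and $\epsilon_0>0$ with $c_*>1$. We first show that $\mathbb Ef_I^\beta$ is large when $V$ is large.

Let $I=[t_0,t_1)$ and $g_t=f_{[t_0,t)}^\beta$. Fix $t\in[t_0+4,t_1)$, and put
$$\mathbf X=\sum_{t_0\le t'<t}\mathbf x_{t'},\qquad x_i'=(x_{it}-15\epsilon/n)^+,\qquad w=\mathbf a\cdot\mathbf x' .$$
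By (1), $\mathbf x_{t-k}\ge2^{-k}\mathbf x'$ for $1\le k\le4$. Also $\|\mathbf x'\|_1\ge1-15\epsilon$, so
$$1+\mathbf a\cdot\mathbf x_{t-k}\le2^{-k}(2^{k+1}-1+15\epsilon+w).$$
It follows that
$$\frac{\partial\log g_t}{\partial a_i}\ge\beta\sum_{k=1}^4\frac{x_i'}{2^{k+1}-1+15\epsilon+w}\ge\frac{c_*x_i'}{\rho+w},$$
because the worst case of the last inequality is $w=-1$. Thus $h=g_t/(\rho+w)$ satisfies
$$\frac{\partial\log h}{\partial a_i}\ge\Big(1-\frac1{c_*}\Big)\frac{\partial\log g_t}{\partial a_i}\ge\Big(1-\frac1{c_*}\Big)\frac{\beta X_i}2 .$$
(These derivatives are taken in the open cube; their consequences extend to its boundary by continuity.) Pairing the values $\pm a_i$, and then using Harris's inequality, we obtain
$$\mathbb E[a_ih]\ge c\min(X_i,1)\,\mathbb E[(a_i^+)^2h]\ge c'\min(X_i,1)\,\mathbb Eg_t .$$

The inequality between geometric and harmonic means gives $(1+w)^\beta\ge1+\beta\rho w/(\rho+w)$ on $[-1,1]$. The right side is 2-Lipschitz, and $\|\mathbf x_t-\mathbf x'\|\le15\epsilon/\sqrt n$. By (7) and Cauchy–Schwarz,
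$$\mathbb Eg_{t+1}\ge(1+c\phi_t)\,\mathbb Eg_t-C_V\frac{\epsilon}{\sqrt n},\qquad \phi_t=\sum_ix_i'\min(X_i,1),$$
where $c$ depends only on $\nu$. The error terms sum to $O(n^{-1/2})$. By symmetry and Harris's inequality, $\mathbb Eg_{t_0+4}\ge1/16$. Hence $\mathbb Ef_I^\beta\ge\frac{c}{32}\sum_t\phi_t$ for large $n$.

To bound this sum, let $\Phi(\mathbf X)=\sum_i\int_0^{X_i}\min(z,1)\,dz$. Each integral is at least $\xi X_i-\xi^2/2$ for every $\xi\in[0,1]$, and the choice $\xi=X_i/\|\mathbf X\|$ gives $\Phi(\mathbf X)\ge\|\mathbf X\|-1/2$. The first four periods raise $\Phi$ by at most 4. Since $\mathbf x'\le2\mathbf X$, each later period raises it by at most $3\phi_t+15\epsilon$. Therefore
$$\mathbb Ef_I^\beta\ge c\,(V-15K-20), \tag{8}$$
with $c$ depending only on $\nu$.

Given $V$, use (7) to choose $b$ and $Q'$ so that the events $\mathcal E_I^c$ and $\{f_I>Q'\}$ each contribute at most 1 to $\mathbb Ef_I^\beta$. If the conclusion failed for every power of two in $[Q,Q']$, then
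$$\mathbb Ef_I^\beta\le2+2Q+2\sum_{l\ge0}2^{-l(\beta'-\beta)}.$$
This bound does not depend on $V$, so it contradicts (8) for large $V$. ∎

### C. Concentration cannot persist

Put $L=\lceil1/\epsilon\rceil$.

**Lemma 4.** *Fix $\omega\in(0,1)$. W.h.p., for every $\epsilon\in[\mu_n,1/2]$ and every orbit, all sufficiently late intervals $I$ of length $L$ have $\alpha(I)\le\omega$.*

*Proof.* Let $K\ge8$ be a large constant and $k_0=\lceil K/\epsilon\rceil$. Then $\vartheta:=e^{-2(K+1)}\le r^{k_0}\le e^{-K}$.

*Step 1: every orbit has an interval of length $k_0$ on which $\alpha$ is at most a constant $V'$.* This is trivial for $\epsilon>\epsilon_0$, since $\alpha(I)\le|I|$. For $\epsilon\le\epsilon_0$, choose $Q\ge2$ with $\vartheta Q^{2/3-\beta'}\ge1$, and take $V,Q',b$ from Lemma 3. After decreasing $b$, (6), (7) and the Paley–Zygmund inequality give a constant $c_1>0$ such that
$$\mathbb P(f_I\ge1/4,\ \mathcal E_I)\ge c_1\quad\text{whenever }\alpha(I)\le V. \tag{9}$$

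Suppose that no interval of length $k_0$ has $\alpha<V$. Let $I_0$ be a longest interval with $\alpha<V$, and let $\ell$ be its length. Then $1\le\ell<k_0$, so $\epsilon\ell\le K$. Follow $I_0$ by consecutive intervals $I_1,I_2,\dots$, each as short as possible subject to $\alpha\ge V$. Each has length at most $\ell+1$ and $\alpha\le V+1$. Lemma 3 supplies integers $R_1,R_2,\dots$ for them.

Let $N\ge1$ be the least index for which $R=R_1\cdots R_N$ satisfies
$$\tfrac1{16}c_1\vartheta\,\epsilon\ell\,R^{1/3}>1. \tag{10}$$
Then $R\le C(\epsilon\ell)^{-3}\le n^2$ and $N\le\log_2R$.

Let $J$ be any of the $\ell$ intervals that begin in $I_0$ and end where $I_N$ ends. Then $|J|\le3N\ell$. By (9) and Harris's inequality, $\mathbb P(f_J\ge R/4,\ \mathcal E_J)\ge c_1R^{-\beta'}$. Lemma 2 with $\eta=1/4$ gives
$$Z_J\ge R^{1-\beta'}\Big(\frac{c_1}8-CR^{\beta'}N^2\ell^2\frac{\log n}n\Big)\ge\frac{c_1}{16}R^{1-\beta'},$$
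because $R^{\beta'}N^2\ell^2\le CR^{2/3}\ell^2\le C/\epsilon^2=o(n/\log n)$. Also $r^{|J|}\ge\vartheta^{N+1}\ge\vartheta R^{\beta'-2/3}$. By (10), these $\ell$ intervals contribute more than 1 to the right side of the second inequality in (5). This is a contradiction.

*Step 2: bounded concentration is small.* Suppose that
$$\alpha([t-k_0,t))\le V'+5. \tag{11}$$
Apply Lemma 2 with small constants $\eta,b$ and a large constant $R$. By (7), and since $k_0^2\log n/n\to0$, we get $Z_J\ge\mathbb Ef_J-e^{-K}$ for all $J=[t-k,t)$ with $k\le k_0$.

Put $k_1=\lceil k_0/4\rceil$, and let $\Sigma$ be the sum of scalar products in (6) for the interval $[t-k_1-1,t)$. Then (5) and (6) give
$$s^2\Sigma\,(r^{k_1+1}-r^{k_0+1})\le2e^{-K}.$$
Since $r^{k_1+1}\ge e^{-K/2-3}$, we have $\Sigma\le Ce^{-K/2}$, with $C$ depending only on $\nu$. By (1), $\|\mathbf x_{t'}\|^2\le2\mathbf x_{t'-1}\cdot\mathbf x_{t'}+\epsilon/n$. So, for $K$ and then $n$ large,
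$$\alpha([t-k_1,t))^2\le4\Sigma+(K+1)/n\le\omega^2. \tag{12}$$

*Step 3: induction.* By Step 1, (11) holds at some time $t_1$, with bound $V'$. Suppose it holds at $t_1,\dots,t$. Then $[t+1-k_0,t+1)$ is covered by the interval of Step 1, at most four intervals satisfying (12), and the single period $t$. Hence (11) holds at $t+1$. Thus (12) holds for all $t\ge t_1$, and $k_1\ge L$. ∎

### D. Global attraction

*Proof of Theorem 1.* By Lemma 1, $\epsilon/2\le m_j\le3\epsilon/2$. Thus $\|\mathbf I+\mathbf B\|\le1-\epsilon/2+2C_0/\sqrt n<1$, which proves linear stability.

Fix an orbit, put $\mathbf d_t=\mathbf x_t-\mathbf p$, and let
$$\Gamma=\limsup_{t\to\infty}\sum_{t'\in[t,t+L)}\|\mathbf d_{t'}\|^2 .$$
We must show that $\Gamma=0$. In this proof the constants $C$ do not depend on $\omega$.

For numbers $w_t\ge-1$,
$$\Big(1-\prod_t(1+w_t)\Big)^+\le\Big|\sum_tw_t\Big|+4\sum_tw_t^2 .$$
This is trivial if some $w_t<-1/2$, and otherwise follows from $\log(1+w)\ge w-w^2$. By Lemma 1(a), therefore, $\operatorname{av}(1-f_I(\mathbf a_j))^+\le C(\alpha(I)+\alpha(I)^2)$. By Lemma 4, late intervals have $\alpha(I)\le\omega(1+\epsilon|I|)$. The first inequality in (5) now gives
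$$\|\mathbf x_t-\mathbf 1/n\|_1=2\operatorname{av}(1-nx_{jt})^+\le C\omega$$
for large $t$. This bound and Lemma 4 apply also to the constant orbit $\mathbf p$. After renaming $\omega$, we may thus assume that $\Gamma\le1$ and that $|v_{jt}|\le\|\mathbf d_t\|_1\le\omega\le1/8$ for large $t$.

By (3), $y_{j,t+1}/y_{jt}$ is the average of $1+v_{jt}/(1-m_j)$ and $1/y_{jt}$, with weights $1-m_j$ and $m_j$. Concavity of the logarithm gives
$$\log y_{j,t+1}-\log y_{jt}\ge v_{jt}-4v_{jt}^2-m_j\log y_{jt}. \tag{13}$$
Let $\psi(y)=y-1-\log y$, and consider the relative entropy $H_t=-\sum_jp_j\log y_{jt}=\sum_jp_j\psi(y_{jt})$. By (2) and skew-symmetry, $\sum_jp_jv_{jt}=\sum_jp_jm_j(y_{jt}-1)$. So (13) implies
$$H_{t+1}\le(1-\epsilon/2)H_t+C\|\mathbf d_t\|^2 .$$

Suppose that $\Gamma>0$. Then $H_t\le C\Gamma$ for large $t$. Let $I$ be a late interval of length $L$, and put $\mathbf D=\sum_{t\in I}\mathbf d_t$. Sum (13) over $I$ and use $|\log y|\le C(\sqrt{\psi(y)}+\psi(y))$. This gives $\operatorname{av}(\mathbf{AD})_j^+\le C\sqrt\Gamma$. Pinsker's inequality gives $\|\mathbf D\|_1\le CL\sqrt\Gamma$. Since $L\le\sqrt n$, Lemma 1(b) yields $\|\mathbf D\|\le C\sqrt\Gamma$.

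Split $\mathbf d_t=\mathbf d_t^{\rm lo}+\mathbf d_t^{\rm hi}$ according to whether $y_{jt}\le4$ or $y_{jt}>4$. Then $\|\mathbf d^{\rm lo}_t\|^2\le CH_t/n$. All negative entries belong to $\mathbf d_t^{\rm lo}$, so the vector $\mathbf Y_I=\sum_{t\in I}\mathbf d_t^+$ also satisfies $\|\mathbf Y_I\|\le C\sqrt\Gamma$.

If $\epsilon\ge4\omega$, then (3) gives $y_{j,t+1}\le(1-m_j/2)y_{jt}+m_j$, and $\mathbf d_t^{\rm hi}$ eventually vanishes. If $\epsilon<4\omega$, we use instead the bound $\max(y_{j,t+1},1)\le(1+\omega)\max(y_{jt},1)$. It shows that $y_{jt}>4$ forces $d_{jt'}\ge d_{jt}/4$ for $t-1/(4\omega)\le t'\le t$. In either case,
$$0\le\mathbf d_t^{\rm hi}\le16\omega(\mathbf Y_I+\mathbf Y_{I'})\qquad(t\in I),$$
where $I'$ is the interval of length $L$ preceding $I$. Consequently
$$\sum_{t\in I}\|\mathbf d_t\|^2\le\frac{CL}n\Gamma+16\omega(\mathbf Y_I+\mathbf Y_{I'})\cdot\mathbf Y_I\le C\Big(\frac Ln+\omega\Big)\Gamma .$$
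For a small constant $\omega$ and large $n$, this gives $\Gamma\le\Gamma/2$, a contradiction. ∎

### E. Instability at lower mutation rates

**Theorem 2.** *Fix $\nu$, and suppose $\mu_n'\,n\log^2n\to0$. W.h.p., the fixed point of a random game with law $\nu$ is linearly unstable for every $\mu\in(0,\mu_n']$.*

*Proof.* By (2), $(\mathbf{Ap})_j\le\epsilon/r$, so Lemma 1(b) gives $\|\mathbf p\|\le C/\sqrt n$. For small $\delta$, every set of at most $\delta n$ types therefore has total frequency at most $1/2$. Since $\nu$ has no atom at zero, there is $c>0$ such that w.h.p. each row has at most $\delta n$ entries of modulus below $c$. Hence $\sum_ja_{ij}^2p_j\ge c^2/2$ for all $i$.

Let $\bar p=\max_jp_j\ge1/n$ and $\mathbf W=r\mathbf P^{1/2}\mathbf{AP}^{1/2}$. The matrix $\mathbf B^2$ is similar to
$$(\mathbf M^2+\mathbf W^2)-(\mathbf{MW}+\mathbf{WM}).$$
The first bracket is symmetric. Its diagonal entry at the most abundant type is at most $\epsilon^2-c\bar p$, so it has an eigenvalue below $-c'\bar p$. Since $m_j^2p_j\le\epsilon/n$, the second bracket has norm at most $2C_0\sqrt{\epsilon\bar p}=o(\bar p/\log n)$.

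Kahan's theorem [16] states that adding an arbitrary matrix $\mathbf E$ to an $n\times n$ Hermitian matrix moves its eigenvalues, suitably ordered, by at most $(\log_2n+2.038)\|\mathbf E\|$. So $\mathbf B$ has an eigenvalue $\zeta=-\gamma+i\sigma$ with $\sigma^2\ge-\operatorname{Re}\zeta^2\ge c\bar p$. Its eigenvector satisfies $(\zeta\mathbf I+\mathbf M)\mathbf z=r\mathbf{APz}$, whence $\sigma^2\|\mathbf z\|^2\le C_0^2n\bar p\,\mathbf z^*\mathbf{Pz}$. By (4), $\gamma\le C\epsilon=o(\sigma^2)$, and $|1+\zeta|>1$. ∎

## IV. THE CASE OF WEAK SELECTION

Now let the $\log u_{ij}$ be independent normal variables with mean 0 and variance 2; any other variance can be absorbed into $\theta$. Then $a_{ij}=\tanh(\theta g_{ij})$, where $\mathbf G=(g_{ij})$ is skew-symmetric with independent standard normal entries above the diagonal.

**Theorem 3.** *Let $\lambda_n=2\sqrt{\pi\log n}/n$, and fix $\eta\in(0,1)$. For these payoffs, w.h.p. there is $\theta_0>0$, depending on the game, such that for $0<\theta<\theta_0$ the fixed point is*

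*(a) linearly unstable if $0<\mu\le(1-\eta)\lambda_n\theta^2$;*

*(b) linearly stable if $\mu\ge(1+\eta)\lambda_n\theta^2$.*

*Proof.* *Step 1: the optimal strategy.* We follow the symmetry argument of [7,8]. For a set $S$ of odd size, $\mathbf G_{SS}$ almost surely has a one-dimensional, uniformly distributed kernel. With probability $2^{1-n}$, the kernel contains a positive probability vector $\mathbf q$ which, extended by zero, makes $\boldsymbol\kappa=-\mathbf{Gq}$ positive outside $S$. In that event $\mathbf q$ is the only state with $\mathbf{Gq}\le0$. Indeed, by skew-symmetry any such state is supported in $S$ and lies in the kernel. These $2^{n-1}$ events are therefore disjoint, and almost surely one of them occurs.

Thus $S$ is a uniformly random odd set. Given $S$, we may write $q_j=|\xi_j|/\sum_{i\in S}|\xi_i|$ on $S$ and $\kappa_j=\|\mathbf q\||\xi_j|$ off $S$, with independent standard normal $\xi_j$. In particular, w.h.p.,
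$$|S|\sim n/2,\qquad\|\mathbf q\|^2\sim\pi/n,\qquad\bar q:=\max_jq_j\sim\frac{\sqrt{2\log n}}{n/\sqrt{2\pi}}=\lambda_n .$$

*Step 2: the limit $\theta\to0$.* Fix $\mathbf G$. The eigenvalues of $\mathbf B$ have $|\sigma|\le\|\mathbf A\|=O(\theta)$. By (4), the fixed point is stable once $\epsilon/\theta^2$ exceeds a constant depending on $\mathbf G$. It remains to consider sequences with $\theta\to0$ and $\epsilon/\theta^2\to\lambda\in[0,\infty)$.

By (2), $\mathbf p\to\mathbf q$ and $\mathbf B/\theta\to\mathbf B_0=-\operatorname{diag}(\kappa_j)+\mathbf{GQ}$, where $\mathbf Q=\operatorname{diag}(q_j)$. The matrix $\mathbf B_0$ is block triangular. Its nonzero eigenvalues are the $-\kappa_j$ with $j\notin S$, and the nonzero eigenvalues of the skew-symmetric matrix $\mathbf W_0=\mathbf Q^{1/2}\mathbf{GQ}^{1/2}$.

By (4), eigenvalues with $\zeta/\theta\to-\kappa_j$ or $\zeta/\theta\to0$ have $|1+\zeta|<1$ for small $\theta$ when $\lambda>0$. Suppose instead that $\zeta/\theta\to i\sigma\ne0$. Along a subsequence the eigenvectors converge to an eigenvector $\mathbf z$ of $\mathbf B_0$, which we may scale so that $\mathbf z^*\mathbf{Qz}=1$. Then
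$$\frac{|1+\zeta|^2-1}{\theta^2}\to\sigma^2\Big(1-\frac\lambda\Lambda\Big),\qquad\Lambda:=\frac{n\sigma^2}{2\|\mathbf z\|^2}.$$
It therefore suffices to show, w.h.p., that $\Lambda\le(1+o(1))\bar q$ for every such eigenpair, with equality when $|\sigma|$ is largest.

*Step 3: the abundant types.* Let $\tau=\log\log n$, $U=\{j:nq_j>\tau\}$ and $U'=\{j:\sqrt n\kappa_j>\tau\}$. By Step 1, both sets have size at most $k=n/\log^4n$ w.h.p. Standard net bounds [13] give, w.h.p.:

- $\|\mathbf G\|\le3\sqrt n$;
- every submatrix with at most $k$ rows and $k$ columns has norm at most $C\sqrt{k\log n}$;
- $\|\mathbf{Gw}\|^2=(1+o(1))n\|\mathbf w\|^2$ for all $\mathbf w$ with at most $k$ nonzero entries.

We also need, uniformly over $\mathbf w$ supported in $U$,
$$\sum_{j\notin U}q_j|(\mathbf{Gw})_j|^2=(1+o(1))\|\mathbf w\|^2. \tag{14}$$
To prove this, condition on $S$ and $\mathbf q$. The law of $\mathbf G_{SS}$ is then invariant under conjugation by orthogonal maps fixing $\mathbf q$. Take a real unit vector $\mathbf w$ supported in $U$. Its component orthogonal to $\mathbf q$ has norm $1-o(1)$, since $k\bar q^2=o(\|\mathbf q\|^2)$. Let $\mathbf w'$ be that component, normalized.

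The direction of $\mathbf G_{SS}\mathbf w'$ is uniform in $\{\mathbf q,\mathbf w'\}^\perp$. Its length has the same law for every choice of kernel and of unit vector orthogonal to it. It is therefore distributed as $\|\mathbf G_{SS}\mathbf h\|/\|\mathbf h^\perp\|$, where now $\mathbf G_{SS}$ is unconditioned, $\mathbf h$ is a fixed unit vector, and $\mathbf h^\perp$ is its component orthogonal to the kernel. Here $\|\mathbf G_{SS}\mathbf h\|^2$ is $\chi^2_{|S|-1}$, and $\|\mathbf h^\perp\|$ is concentrated at 1.

The weights in (14) are at most $\tau/n$ and sum to $1-o(1)$. By concentration on the sphere, the sum in (14) thus differs from 1 by more than a given constant with probability at most $e^{-cn/\tau}$. A union bound over a net of size $9^k$ proves (14). Complex vectors are handled through their real and imaginary parts.

*Step 4: the eigenvectors.* The unit vector $\mathbf e=\mathbf Q^{1/2}\mathbf z$ satisfies $\mathbf W_0\mathbf e=i\sigma\mathbf e$. Use subscripts 1 and 2 for blocks belonging to $U$ and to its complement. By Step 3, the diagonal blocks of $\mathbf W_0$ satisfy $\|\mathbf W_{11}\|=o(n^{-1/2})$ and $\|\mathbf W_{22}\|\le3\tau/\sqrt n$. Skew-symmetry gives
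$$i\sigma(\|\mathbf e_1\|^2-\|\mathbf e_2\|^2)=\mathbf e_1^*\mathbf W_{11}\mathbf e_1-\mathbf e_2^*\mathbf W_{22}\mathbf e_2 .$$
With $\ell=\|\mathbf e_2\|^2$, we deduce that
$$\sqrt n\,|\sigma|\,|1-2\ell|\le o(1)+3\tau\ell. \tag{15}$$

If $n\sigma^2\le1$, then $\|\mathbf z\|^2\ge1/\bar q$ gives $\Lambda\le\bar q/2$.

If $1<n\sigma^2\le\tau^3$, then (15) gives $\ell\ge1/(4\tau)$. Since $\|\mathbf z\|^2\ge n\ell/\tau$, we get $\Lambda\le2\tau^5/n=o(\bar q)$.

If $n\sigma^2>\tau^3$, then (15) gives $\ell=1/2+o(1)$. Let $\mathbf w$ be the part of $\mathbf{Qz}$ supported in $U$. The equation $i\sigma\mathbf e_2=(\mathbf Q^{1/2}\mathbf{Gw})_2+\mathbf W_{22}\mathbf e_2$ and (14) give $\|\mathbf w\|^2\sim\sigma^2/2$. Since $\|\mathbf w\|^2\le\bar q\|\mathbf e_1\|^2$, it follows that $\sigma^2\le(1+o(1))\bar q$. Moreover $\|\mathbf{Qz}-\mathbf w\|^2\le\tau/n=o(\sigma^2)$. By Step 3, therefore, $\|\mathbf{GQz}\|^2\sim n\sigma^2/2$, and the rows in $U'$ contribute only $o(n\sigma^2)$. Outside $U'$ we have $\kappa_j^2=o(\sigma^2)$. Hence
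$$\|\mathbf z\|^2=\sum_j\frac{|(\mathbf{GQz})_j|^2}{\sigma^2+\kappa_j^2}\sim\frac n2,\qquad\Lambda\sim\sigma^2\le(1+o(1))\bar q .$$

Finally, (14) applied to the most abundant type gives $\|\mathbf W_0\|^2\ge(1-o(1))\bar q$. So the largest $|\sigma|$ falls under the last case, and has $\Lambda\sim\bar q$. ∎

As with three types, stability is lost through a complex pair of eigenvalues. Half of the weight of the critical mode $\mathbf e$ lies on a vanishing fraction of the types, the most abundant ones, which oscillate against the rest of the population.

## V. CONCLUSIONS

### A. Review

The stabilizing effect of rare mutation, observed in [1] for three types, is typical of large games. For a fixed law $\nu$, the rate above which the fixed point is both linearly stable and globally attracting lies, w.h.p., between $n^{-1-o(1)}$ and $n^{-1/2+o(1)}$. In particular, any fixed positive mutation rate stabilizes almost every sufficiently large tournament. For lognormal payoffs in the weak selection limit, the threshold for linear stability is set by the most abundant type.

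### B. Possibilities for future study

We have not determined the exponent of the global threshold between $-1$ and $-1/2$. In that range a stable fixed point might coexist with orbits that never settle. Theorem 3 concerns only linear stability and uses the rotational symmetry of the normal law; it is natural to ask whether the threshold is asymptotic to $s^2\lambda_n$ for every fixed $\nu$. Finally, the lineages used in Lemma 4 are rare, and it would be useful to know how large a finite population must be for the same mechanism to operate.

## References

[1] C. Veller and V. Rajpaul, Phys. Rev. E **86**, 041907 (2012).

[2] R. M. May, Nature **238**, 413 (1972).

[3] M. I. Zakharevich, Russian Math. Surveys **33**(6), 265 (1978).

[4] E. Akin and V. Losert, J. Math. Biol. **20**, 231 (1984).

[5] K. Abe, M. Sakamoto, and A. Iwasaki, in *Proceedings of UAI* (2022), p. 1.

[6] K. Abe, K. Ariu, M. Sakamoto, K. Toyoshima, and A. Iwasaki, in *Proceedings of AISTATS* (2023); arXiv:2208.09855.

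[7] D. C. Fisher and R. B. Reeves, Linear Algebra Appl. **217**, 83 (1995).

[8] F. Brandl, Games Econ. Behav. **104**, 674 (2017); arXiv:1611.06845.

[9] S. Allesina and J. M. Levine, Proc. Natl. Acad. Sci. USA **108**, 5638 (2011).

[10] M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).

[11] T. Galla and J. D. Farmer, Proc. Natl. Acad. Sci. USA **110**, 1232 (2013).

[12] M. T. Pearce, A. Agarwala, and D. S. Fisher, Proc. Natl. Acad. Sci. USA **117**, 14572 (2020).

[13] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chaps. 4 and 5.

[14] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5.

[16] W. Kahan, Proc. Amer. Math. Soc. **48**, 11 (1975).
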